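\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem*{ntn}{Notations}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{dfn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\K}{\mathbb{K}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\out}{\operatorname{out}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\AR}{\widetilde{\mathrm{R}}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title[Asymptotic rank of minors and exterior products]{The Asymptotic Rank of Maximal Minors and Exterior Products in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine exactly the asymptotic rank of several multilinear maps built from determinants, over any field, when the dimension $N$ is large compared with the degree. The map sending a $k\times N$ matrix to its maximal minors has asymptotic rank $\binom Nk$ once $N\ge\exp(C\log^2k)$. The exterior product $\Lambda^a\K^N\times\Lambda^b\K^N\to\Lambda^{a+b}\K^N$ has asymptotic rank $\binom N{a+b}$ when $a$ and $b$ are comparable and $N$ exceeds a constant multiple of $a+b$. This proves Strassen's asymptotic rank conjecture for these tensors, whose complex border rank is not minimal. In a range of the same kind, the ordinary rank of the exterior product is $\binom N{a+b}2^{o(N)}$. The main ingredient is an inequality in which the unknown cost of one determinant appears on both sides and cancels.
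\end{abstract}

\maketitle

\section{Introduction}

A CP decomposition of a multilinear map is a list of products of linear forms from which every coordinate of the map is obtained by linear combination. The length of a shortest list is the tensor rank. Recursive algorithms apply a decomposition to Kronecker powers of the map, and their cost is governed by the asymptotic rank, the growth rate of the rank along these powers. Both ranks are at least the number of linearly independent coordinates.

The determinant is a basic test case. Derksen wrote $\det_3$ with $5$ products \cite{Der}, and Kim, Ju and Kim found a formula for $\det_4$ with $12$ products, in characteristic different from $2$, by sparse optimization \cite{KJK}. In characteristic zero the rank of $\det_k$ is at least $k^{k-1}/(k-1)!$ \cite{HJK} and at most the $k$-th Bell number \cite{HGJ,JCK}. So a single determinant is exponentially expensive. The method of \cite{KJK} also treats maps with several coordinates, and looks for products that the coordinates can share. This suggests asking how much can be shared among many determinants.

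For the $2\times2$ minors of a $2\times N$ matrix, $(N-1)(N+2)/2$ products suffice \cite{Faw}; see \cite{SD} for related savings in symmetric and antisymmetric contractions. It is much harder to find an asymptotic rank exactly. Strassen conjectured that for a concise tight tensor of order three it equals the largest of the three dimensions \cite{Str94}. This is immediate when the border rank is minimal, and it is known in few other cases, the classical one being Coppersmith's theorem on rectangular matrix multiplication \cite{Cop}. For the $2\times2$ minors with $N\ge3$, the conjecture predicts the value $\binom N2$. The case $N=3$ is the tensor $\det_3$, and it would imply that the exponent $\omega$ of matrix multiplication is $2$ \cite{CGLV}.

In this paper, we prove that the asymptotic rank equals the number of independent coordinates in the following cases. The field is arbitrary and $k\ge2$.
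\begin{itemize}
\item The exterior product of an $a$-vector and a $b$-vector in $\K^N$, where $k=a+b$, $\min(a,b)\ge\delta k$ and $N\ge C(\delta)k$ (Theorem \ref{ThmWedge}). This includes the $2\times2$ minors for all large $N$.
\item The maximal minors of a $k\times N$ matrix, as a $k$-linear map of the rows, where $N\ge\exp(C\log^2k)$ (Theorem \ref{MainThm}).
\item The product of $k$ vectors of $\K^N$ followed by any linear combination of permutations of the factors, where $N\ge(k!)^C$ (Theorem \ref{ThmSchur}). In characteristic zero this covers all Littlewood--Richardson products.
\end{itemize}
In the first case the degree may be proportional to $N$, and this has a consequence for the ordinary rank. After enlarging $C(\delta)$, the exterior product needs only $2^{o(N)}$ products per coordinate (Corollary \ref{CorRank}). The defining formula uses $\binom ka$ products per coordinate. The general algorithm of W\l odarczyk \cite{Wlo} uses $2^{\omega N/2+o(N)}$ in total, which is exponentially more than $\binom Nk$ in this range. We obtain no new bound for a single determinant.

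Let us describe the idea. Suppose that each column of a determinant can be chosen in many ways. For two columns, the choices form an outer product $M_{\langle n,1,n\rangle}$, which can be replaced by a rectangular matrix product $M_{\langle n,t,n\rangle}$ at almost no cost. The extra index then acts as a channel between the two rows that use these columns, whichever rows they are. A sparse network of such channels can compute a second, independent determinant. Thus we spend one determinant to start the construction and recover one at the end. As in \cite{Cop}, the rectangular products come from an identity of Sch\"onhage \cite{Sch}. Using spare capacity of a decomposition to lower the asymptotic rank is also the theme of the speedup theorems in \cite{AL}, and rectangular products were applied to tensors built on graphs in \cite{CZ}. The new points are the cancellation, and a control of the errors that is fine enough to give equalities for fixed $k$ and $N$.

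The paper is organized as follows. Section \ref{Sect:Preliminaries} recalls the asymptotic rank, Strassen's duality and three known constructions. Section \ref{Sect:Method} proves the basic inequality. Section \ref{Sect:Result} applies it to exterior products, to determinants and to other symmetry types.

\section{Preliminaries}\label{Sect:Preliminaries}

This section fixes the language and states the results that we take from the literature.

\subsection{Tensor rank and asymptotic rank}

\begin{ntn} We keep the following conventions.
\begin{itemize}
\item $\K$ is an arbitrary field, and all vector spaces are finite dimensional.
\item $[d]=\{1,\dots,d\}$, and $\log$ is the natural logarithm.
\item $e_i$ is a standard basis vector, and $e_I$ is the exterior product of the $e_i$ with $i\in I$, in increasing order.
\item $M_{\langle n,t,m\rangle}$ is the multiplication of an $n\times t$ matrix by a $t\times m$ matrix.
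\end{itemize}
\end{ntn}

A tensor is an $r$-linear map $T:X_1\times\cdots\times X_r\to W$ with $r\ge2$. We write $\out(T)$ for the dimension of the span of its values. The direct sum $T\oplus T'$ of two $r$-linear maps acts componentwise. Their Kronecker product is the $r$-linear map
\[
(T\boxtimes T')(x_1\otimes x_1',\dots,x_r\otimes x_r')=T(x_1,\dots,x_r)\otimes T'(x_1',\dots,x_r').
\]

\begin{dfn}[Rank and asymptotic rank]
The \emph{rank} of $T$ is the least $L$ for which there are linear forms $\ell_{\nu,i}$ and vectors $w_\nu\in W$ with
\begin{equation}\label{CP}
T(x_1,\dots,x_r)=\sum_{\nu=1}^L\ell_{\nu,1}(x_1)\cdots\ell_{\nu,r}(x_r)\,w_\nu .
\end{equation}
The \emph{asymptotic rank} is $\AR(T)=\lim_{m\to\infty}\rank(T^{\boxtimes m})^{1/m}$.
\end{dfn}

Since $\out$ is multiplicative, we have $\out(T)\le\AR(T)\le\rank(T)$. All our lower bounds are instances of the first inequality, so only upper bounds will need a proof.

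We write $T\le T'$ if $T$ is obtained from $T'$ by applying a linear map to each input and to the output. We call $T$ a \emph{degeneration} of $T'$ if linear maps with entries in $\K[\varepsilon,\varepsilon^{-1}]$ turn $T'$ into $T+O(\varepsilon)$. Two $r$-linear maps on $\K^L$ will be used throughout:
\[
\langle L\rangle(x_1,\dots,x_r)=\sum_{\nu=1}^Lx_{1,\nu}\cdots x_{r,\nu}\,e_\nu,\qquad
\Gamma_L(x_1,\dots,x_r)=\sum_{\nu=1}^Lx_{1,\nu}\cdots x_{r,\nu}.
\]
The second has scalar values. The \emph{border rank} of $T$ is the least $L$ such that $T$ is a degeneration of $\langle L\rangle$.

\subsection{Spectral points}

\begin{dfn}[Spectral point]
Fix $r$. A \emph{spectral point} is a function $\varphi$ from $r$-linear maps to $\mathbb R_{\ge0}$ that is additive under $\oplus$, multiplicative under $\boxtimes$, monotone under $\le$, and satisfies $\varphi(\langle L\rangle)=L$.
\end{dfn}

\begin{thm}[Strassen \cite{Str88}; see also \cite{CVZ}]\label{Duality}
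For every nonzero $r$-linear map $T$, the number $\AR(T)$ is the maximum of $\varphi(T)$ over all spectral points $\varphi$.
\end{thm}

A spectral point is at least $1$ on nonzero tensors. It is subadditive on ordinary sums, because $T+T'\le T\oplus T'$. It is also monotone under degeneration. Indeed, if $T$ is a degeneration of $T'$, then $T^{\boxtimes m}\le\langle L_m\rangle\boxtimes T'^{\boxtimes m}$ with $L_m$ bounded by a polynomial in $m$, over any field \cite[Proposition 4 and Remark 9]{CJZ}.

\begin{lem}\label{LemGamma}
For each spectral point $\varphi$ there is $\gamma\in[0,1]$ such that $\varphi(\Gamma_L)=L^\gamma$ for all $L$. If $\rank(T)\le L$, then $\varphi(T)\le\out(T)L^\gamma$.
\end{lem}

\begin{proof}
The function $L\mapsto\varphi(\Gamma_L)$ is completely multiplicative, nondecreasing, and lies between $1$ and $L$. Hence it is a power $L^\gamma$ with $\gamma\in[0,1]$.

For the second claim, we may assume that $\dim W=\out(T)$ in \eqref{CP}. Let $I:W\times\K\times\cdots\times\K\to W$ be scalar multiplication, which has rank $\out(T)$. The substitutions $x_1\mapsto\sum_\nu\ell_{\nu,1}(x_1)e_\nu\otimes w_\nu$ and $x_i\mapsto\sum_\nu\ell_{\nu,i}(x_i)e_\nu$ for $i\ge2$ show that $T\le\Gamma_L\boxtimes I$.
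\end{proof}

From now on, $\gamma$ denotes the exponent of the spectral point under discussion. We will use two elementary estimates, for $y,m,Y\ge0$ and $L\ge1$:
\begin{gather}
2^{-\gamma}\le1-\gamma/2,\label{Est1}\\
y\le\min(Y,mL^\gamma)\quad\Longrightarrow\quad y\le m+\gamma Y\log L.\label{Est2}
\end{gather}
The first follows from convexity, and the second from $y-m\le y(1-L^{-\gamma})$.

\subsection{Three known constructions}

\begin{thm}[Sch\"onhage \cite{Sch}]\label{Schonhage}
Over any field, $M_{\langle3,1,3\rangle}\oplus M_{\langle1,4,1\rangle}$ has border rank at most $10$.
\end{thm}

Our graphs have no loops, but they may have parallel edges.

\begin{thm}[Expanders; see {\cite[Lemma 2.1]{Din}}]\label{Expander}
There are constants $d,h>0$ with the following property. Every finite set $A$ with $|A|\ge2$ carries a graph of maximum degree at most $d$ in which each $S\subseteq A$ is joined to $A\setminus S$ by at least $h\min(|S|,|A\setminus S|)$ edges.
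\end{thm}

A \emph{comparator} $(p,q)$ acts on a list of numbers by exchanging the entries in positions $p$ and $q$ if the first is the larger. A \emph{sorting network} is a fixed sequence of comparators that sorts every list. We view its comparators as the edges of a graph on the positions. This graph is connected, and its maximum degree is at most the depth of the network.

\begin{thm}[Ajtai--Koml\'os--Szemer\'edi \cite{AKS}]\label{Sorting}
There is a constant $c_0$ such that, for every $k\ge2$, some sorting network on $k$ positions has depth at most $c_0\log k$.
\end{thm}

\section{Method}\label{Sect:Method}

In each term of a determinant, every column is used by exactly one row. This is the only property needed in this section.

\begin{dfn}[Slots]
Let $k\ge2$. An $r$-linear map $B:X_1\times\cdots\times X_r\to W$ \emph{has $k$ slots} if decompositions $X_i=\bigoplus_{S\subseteq[k]}X_i^S$ are given such that $B$ vanishes on $X_1^{S_1}\times\cdots\times X_r^{S_r}$ unless $[k]$ is the disjoint union of $S_1,\dots,S_r$. In that case we say that the $i$-th input \emph{holds} the slots in $S_i$.
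\end{dfn}

Let $B$ have $k$ slots, let $p\ne q$ be slots, and let $F:U\times U'\to Z$ be bilinear. We \emph{attach} $F$ at $(p,q)$ as follows. Tensor $X_i^S$ with $U$ if $p\in S$, and with $U'$ if $q\in S$. When $S_1,\dots,S_r$ partition $[k]$, decomposable inputs now contain exactly one factor $u\in U$ and one factor $u'\in U'$. We give them the value $B(x_1,\dots,x_r)\otimes F(u,u')$. For other $S_1,\dots,S_r$ the value is zero. The resulting map $B[F]$ again has $k$ slots.

\begin{lem}\label{LemAttach}
If $F$ has border rank at most $L$, then $\varphi(B[F])\le L\varphi(B)$ for every spectral point $\varphi$.
\end{lem}

\begin{proof}
Write $\sum_{\nu=1}^L\alpha_\nu(u)\beta_\nu(u')z_\nu=F(u,u')+O(\varepsilon)$. For $x\in X_i^S$, use whichever of the following substitutions corresponds to $S\cap\{p,q\}$:
\begin{align*}
x&\mapsto x\otimes\textstyle\sum_\nu e_\nu,&
x\otimes u&\mapsto x\otimes\textstyle\sum_\nu\alpha_\nu(u)e_\nu,\\
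x\otimes u'&\mapsto x\otimes\textstyle\sum_\nu\beta_\nu(u')e_\nu,&
x\otimes u\otimes u'&\mapsto x\otimes\textstyle\sum_\nu\alpha_\nu(u)\beta_\nu(u')e_\nu.
\end{align*}
On the output, send $e_\nu$ to $z_\nu$. Since $B$ vanishes unless each of $p,q$ is held exactly once, these maps turn $B\boxtimes\langle L\rangle$ into $B[F]+O(\varepsilon)$.
\end{proof}

We want to attach rectangular matrix products. We need a decomposition of almost minimal length in which the excess is still visible as a direct summand.

\begin{lem}\label{LemRect}
There is $j_0$ such that the following holds for every integer $j\ge j_0$, with $Q=10^{20j}$. There are a positive integer $n=n_j\le10^{10j}$ and a direct sum $H$ of matrix multiplication maps such that $M_{\langle n,4^j,n\rangle}\oplus H$ has border rank at most $Q$, $\out(H)=Q-n^2$, and
\begin{equation}\label{Loss}
Q\log Q-n^2\log n^2\le n^2\exp(-j/5).
\end{equation}
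The numbers $j_0$ and $n_j$ do not depend on the field.
\end{lem}

\begin{proof}
Put $J=20j$. By Theorem \ref{Schonhage}, the Kronecker power
\[
\big(M_{\langle3,1,3\rangle}\oplus M_{\langle1,4,1\rangle}\big)^{\boxtimes J}
=\bigoplus_{I\subseteq[J]}M_{\langle3^{J-|I|},\,4^{|I|},\,3^{J-|I|}\rangle}
\]
has border rank at most $Q$. Regard the output of each summand as a square of side $3^{J-|I|}$. The total area is $Q$. When $I$ is weighted by area, $|I|$ is binomial with parameters $J$ and $1/10$. By Chernoff's bound, the squares with $|I|\ge j$ have total area $Q'\ge(1-\exp(-j/4))Q$.

Let $n$ be the largest multiple of $3^J$ with $n^2\le Q'$. Place the squares with $|I|\ge j$ in an $n\times n$ array, largest first, each aligned with the grid of its own side length. At every step, the uncovered region is a union of aligned squares of the current size. So we can continue until the array is tiled. The summands that were used compute $M_{\langle n,4^j,n\rangle}$, each giving the block of the product covered by its square, with the inner dimension padded by zeros. Let $H$ be the sum of all other summands. Then $\out(H)=Q-n^2$, and the bound on the border rank holds.

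Finally, $n^2\ge Q'-2\cdot3^J\sqrt Q$ and $3^J/\sqrt Q=0.9^{10j}\le\exp(-j/4)$. Hence $Q-n^2\le3\exp(-j/4)Q$, and $n^2\ge Q/2$ for large $j$. The left side of \eqref{Loss} is then at most
\[
(Q-n^2)(1+\log Q)\le6n^2(1+47j)\exp(-j/4),
\]
which gives \eqref{Loss} for large $j$.
\end{proof}

Lemma \ref{LemAttach} alone would charge $Q$ for the $n^2$ coordinates of $M_{\langle n,4^j,n\rangle}$. Our later gains are proportional to $\gamma$, which can be arbitrarily small, so we cannot afford any fixed loss. The next proposition makes the loss proportional to $\gamma$ as well.

\begin{prop}\label{PropEdge}
Let $B$ be a nonzero map with slots, let $j\ge j_0$ and $n=n_j$, and attach $F=M_{\langle n,4^j,n\rangle}$ at any two slots. For every spectral point $\varphi$,
\[
\varphi(B[F])\le n^2\exp\big(\gamma\exp(-j/5)\big)\,\varphi(B).
\]
\end{prop}

\begin{proof}
Put $g=Q-n^2$ and $T=B[F\oplus H]$. Lemma \ref{LemAttach} gives $\varphi(T)\le Q\varphi(B)$. Let $z_1,\dots,z_g$ be the matrix units in the output of $H$. Each is a value of $H$, say $z_\nu=H(u_\nu,u_\nu')$.

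Set $B_0=B[F]$ and $B_1=\cdots=B_g=B$. We identify the output space of $T$ with the direct sum of the output spaces of $B_0,\dots,B_g$, where $B_\nu$ corresponds to $W\otimes z_\nu$ for $\nu\ge1$. For each $\nu$ there are linear maps $\lambda_{i,\nu}$ with
\[
T(\lambda_{1,\nu}x_1,\dots,\lambda_{r,\nu}x_r)=B_\nu(x_1,\dots,x_r).
\]
For $\nu=0$ these are the inclusions. For $\nu\ge1$ they tensor $X_i^S$ with $u_\nu$ if $p\in S$, and with $u_\nu'$ if $q\in S$.

For $m\ge1$, let $\Omega$ be the set of words of length $Qm$ in which $0$ occurs $n^2m$ times and each of $1,\dots,g$ occurs $m$ times. We claim that
\begin{equation}\label{Types}
\bigoplus_{w\in\Omega}B_{w_1}\boxtimes\cdots\boxtimes B_{w_{Qm}}\ \le\ \Gamma_{|\Omega|}\boxtimes T^{\boxtimes Qm}.
\end{equation}
Indeed, send a vector $x$ in the $i$-th input of the summand $w$ to $e_w\otimes(\lambda_{i,w_1}\otimes\cdots\otimes\lambda_{i,w_{Qm}})x$. The factor $\Gamma_{|\Omega|}$ vanishes unless all inputs use the same word $w$. If they do, we obtain the value of the summand $w$. Different words use independent subspaces of the output, so \eqref{Types} holds.

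Applying $\varphi$ gives
\[
|\Omega|\,\varphi(B[F])^{n^2m}\varphi(B)^{gm}\le|\Omega|^\gamma\big(Q\varphi(B)\big)^{Qm}.
\]
By Stirling's formula, $|\Omega|^{1/m}$ tends to $E=Q^Q/(n^2)^{n^2}$. Therefore
\[
\left(\frac{\varphi(B[F])}{\varphi(B)}\right)^{n^2}\le Q^QE^{\gamma-1}=(n^2)^{n^2}E^\gamma .
\]
The assertion follows, since $\log E$ is the left side of \eqref{Loss}.
\end{proof}

We now attach one such product along each edge of a graph.

\begin{dfn}[Indices and messages]
Let $B$ have $k$ slots, let $A\subseteq[k]$, let $G$ be a graph on $A$, and let $s,t\ge1$. The map $B(A,s;G,t)$ is defined as follows. Its $i$-th input space has a basis whose elements consist of
\begin{itemize}
\item a basis vector $x_i$ of some $X_i^{S_i}$,
\item an \emph{index} $u_p\in[s]$ for each $p\in S_i\cap A$,
\item a \emph{message} in $[t]$ for each pair formed by $p\in S_i\cap A$ and an edge at $p$.
\end{itemize}
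The value is $B(x_1,\dots,x_r)\otimes\bigotimes_{p\in A}e_{u_p}$ if the $S_i$ partition $[k]$ and the two messages on every edge agree. Otherwise it is zero. If $G$ has no edges, we write $B(A,s)$.
\end{dfn}

An index at $p$ is obtained by attaching $M_{\langle s,1,1\rangle}$ at $p$ and any other slot. So Lemma \ref{LemAttach} gives
\begin{equation}\label{Trivial}
\varphi(B(A,s))\le s^{|A|}\varphi(B).
\end{equation}
Our basic inequality says that messages can be added at almost no further cost.

\begin{prop}\label{PropGraph}
Let $B$ be a nonzero map with slots, and let $G$ be a graph on a set $A$ of slots with maximum degree at most $D$. Let $j\ge j_0$, $s=n_j^D$ and $t=4^j$. For every spectral point $\varphi$,
\[
\varphi(B(A,s;G,t))\le s^{|A|}\exp\big(\gamma D|A|\exp(-j/5)\big)\,\varphi(B).
\]
\end{prop}

\begin{proof}
Attaching $M_{\langle n_j,t,n_j\rangle}$ at $(p,q)$ gives each of $p,q$ an index in $[n_j]$ and a message in $[t]$, and forces the two messages to agree. Do this for each of the at most $D|A|$ edges, and apply Proposition \ref{PropEdge} each time. Then give each $p\in A$ a further index with $n_j^{D-\deg p}$ values, using Lemma \ref{LemAttach}. The result is $B(A,s;G,t)$.
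\end{proof}

It remains to cut the family of all $k$-subsets of $[N]$ into pieces that carry indices. Suppose $N\ge2ks$. Divide $[N]$ into $\lfloor N/s\rfloor$ intervals of length $s$, called \emph{blocks}, and a remainder of fewer than $s$ elements. An element of a $k$-subset $I$ is \emph{free} if it lies in a block that contains no other element of $I$. The other elements are \emph{fixed}. A \emph{cell} is the family of all $k$-subsets with given fixed elements and a given set of blocks containing the free elements.

The cells partition the $k$-subsets, and a cell with $f$ fixed elements has $s^{k-f}$ members. Its fixed elements and its free blocks are $k$ disjoint intervals. We number them from left to right and regard them as the slots.

\begin{lem}\label{LemCells}
Let $f$ be the number of fixed elements of a uniformly random $k$-subset of $[N]$, and put $\rho=2ks/N\le1$. For every integer $v\ge1$,
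\[
\Pr\big[\lceil f/2\rceil\ge v\big]\le\binom kv\rho^v .
\]
\end{lem}

\begin{proof}
Draw the elements one at a time. Call a draw bad if it falls in the remainder or in a block already met. Whatever the earlier draws were, this has probability at most $ks/(N-k+1)\le\rho$. There are at least $f/2$ bad draws. A union bound over the sets of $v$ draws completes the proof.
\end{proof}

\section{Results}\label{Sect:Result}

In each application we use the messages to compute an extra Kronecker factor that pays for $\varphi(B)$ in Proposition \ref{PropGraph}.

\subsection{Exterior products}

\begin{dfn}
The tensor $W_{a,b,N}:\Lambda^a\K^N\times\Lambda^b\K^N\to\Lambda^{a+b}\K^N$ is the bilinear map $(x,y)\mapsto x\wedge y$.
\end{dfn}

Its coordinates are the generalized Laplace expansions of the minors of size $a+b$. It is tight in Strassen's sense: the weight $\sum_{i\in I}2^i$ distinguishes the basis vectors $e_I$ and is additive on nonzero products.

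\begin{thm}\label{ThmWedge}
For each $\delta\in(0,1/2]$ there is a constant $C(\delta)$ with the following property. Let $a,b\ge1$ and $k=a+b$. If $\min(a,b)\ge\delta k$ and $N\ge C(\delta)k$, then, over every field,
\[
\AR(W_{a,b,N})=\binom Nk .
\]
\end{thm}

\begin{proof}
Let $d,h$ be as in Theorem \ref{Expander}. Choose $j\ge j_0$ with $d\exp(-j/5)\le\log2$ and $4^{jh\delta/2}\ge8$. Put
\[
s=n_j^d,\qquad t=4^j,\qquad C(\delta)=2s\cdot8^{4/\delta}.
\]
Fix a spectral point $\varphi$. The bilinear form $B=W_{a,b,k}$ has $k$ slots, where $e_S$ holds the slots in $S$. It has rank at most $2^k$, so $\varphi(B)\le2^{\gamma k}$.

For a cell $\cP$, let $W_\cP$ be $W_{a,b,N}$ followed by the projection onto the coordinates in $\cP$. Then $W_{a,b,N}=\sum_\cP W_\cP$. After deleting unused input coordinates, $W_\cP$ is $B(A,s)$, where $A$ is the set of free slots and an index selects an element of a block. The signs agree because the slots are ordered intervals. By \eqref{Trivial},
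\begin{equation}\label{BadCell}
\varphi(W_\cP)\le2^{\gamma k}|\cP| .
\end{equation}

Call $\cP$ good if it has at most $\delta k/2$ fixed elements. For a good cell, take an expander $G$ on $A$. In any nonzero term of $B$, each input holds at least $\delta k/2$ free slots. So at least $c=\lceil h\delta k/2\rceil$ edges join slots held by different inputs. We claim that
\[
B(A,s)\boxtimes\Gamma_{t^c}\le B(A,s;G,t).
\]
Order the edges of $G$. A basis input on the left contains a set $S$ of slots and a word in $[t]^c$. Keep its indices, write the word on the first $c$ edges that leave $S$, and set all its other messages to $1$. If fewer than $c$ edges leave $S$, send the input to zero. The edges leaving $S$ and $[k]\setminus S$ are the same. Hence, in a nonzero term of $B$, all messages agree exactly when the two words agree. This proves the claim.

Since $t^c\ge8^k$, Proposition \ref{PropGraph} gives $8^{\gamma k}\varphi(W_\cP)\le|\cP|\,2^{\gamma k}2^{\gamma k}$. Thus every good cell satisfies
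\begin{equation}\label{GoodCell}
\varphi(W_\cP)\le2^{-\gamma k}|\cP| .
\end{equation}

Let $\beta$ be the proportion of $k$-subsets that lie in no good cell. Lemma \ref{LemCells} gives $\beta\le2^k\rho^{\delta k/4}\le4^{-k}$. By subadditivity, \eqref{BadCell} and \eqref{GoodCell},
\[
\varphi(W_{a,b,N})\le\binom Nk\left(\frac{1-\beta}x+\beta x\right),\qquad x=2^{\gamma k}\in[1,2^k].
\]
The expression in parentheses is convex in $x$. It equals $1$ at $x=1$ and is at most $2^{1-k}$ at $x=2^k$. So it is at most $1$, and Theorem \ref{Duality} finishes the proof.
\end{proof}

A lower bound on $N$ of order $k$ beyond the obvious $N\ge k$ is necessary. For example, when $a=b$ and $2a\le N<3a$, the input dimension $\binom Na$ exceeds $\binom Nk$, and it is also a lower bound for the asymptotic rank.

A large exterior product breaks into Kronecker products of small ones. This converts Theorem \ref{ThmWedge} into a statement about ordinary CP decompositions.

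\begin{cor}\label{CorRank}
Fix a field, $\delta\in(0,1/2]$ and $\eta>0$. For all sufficiently large $N$, and all $a,b\ge1$ such that $k=a+b$ satisfies $\min(a,b)\ge\delta k$ and $N\ge2C(\delta/4)k$, we have
\[
\binom Nk\le\rank(W_{a,b,N})\le2^{\eta N}\binom Nk .
\]
\end{cor}

\begin{proof}
Put $\theta=\eta/4$. The defining formula gives $\rank(W_{a,b,N})\le2^k\binom Nk$, so we may assume $k\ge\theta N$. Let $m$ be a large constant depending on $\delta$ and $\theta$, and put $q=\lfloor N/m\rfloor$. A \emph{division} is a partition of $[N]$ into $q$ parts of size $m$ and a remainder. For a set $S$ of size $a$ or $b$, call a part typical if it meets $S$ in between $|S|m/(2N)$ and $2|S|m/N$ elements. The division \emph{suits} $S$ if at most $\theta q$ of its $q$ parts are not typical.

We first find a few divisions that suffice for all inputs. Include each element of $[N]$ in a set independently with probability $a/N$. By Chernoff's bound, the intersection with a given part falls outside the typical range for $a$-sets with probability at most $\xi=2\exp(-\delta\theta m/8)$. Choose $m$ so that $\xi^\theta\le1/4$. Then more than $\theta q$ parts do so with probability at most $2^q\xi^{\theta q}\le2^{-q}$. The set has size $a$ with probability at least $1/(N+1)$. By symmetry, a random division fails to suit a given $a$-set with probability at most $(N+1)2^{-q}$. The same holds for $b$-sets.

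Take $4m$ independent random divisions. At least half of them fail to suit a given set with probability at most $2^{4m}((N+1)2^{-q})^{2m}$. For large $N$ this is less than $2^{-N-1}$. So we can fix $4m$ divisions such that more than half of them suit each $a$-set and each $b$-set.

Classify the $a$-sets, and separately the $b$-sets, according to which divisions suit them. This writes $W_{a,b,N}$ as a sum of at most $2^{8m}$ maps, one for each pair of classes. For each pair, some division suits both classes. It is therefore enough to bound the rank of the restriction of $W_{a,b,N}$ to the basis vectors suited by one division.

Split this restriction according to the sizes $(a_\nu,b_\nu)$ of the intersections of the two input sets with each part and with the remainder. There are at most $(m+1)^{2(q+1)}$ pieces. Up to signs of basis vectors, each is a Kronecker product of maps $W_{a_\nu,b_\nu,m_\nu}$, where $m_\nu$ is the size of the part or of the remainder.

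All but at most $2\theta q+1$ of these factors come from parts that are typical for both inputs. Such a factor $W_{a',b',m}$ satisfies $\min(a',b')\ge\delta(a'+b')/4$ and $m\ge C(\delta/4)(a'+b')$. There are only finitely many such pairs $(a',b')$. By Theorem \ref{ThmWedge}, there is a constant $K$, independent of $N$, such that
\[
\rank\big(W_{a',b',m}^{\boxtimes l}\big)\le K\,2^l\binom m{a'+b'}^l
\]
for all these pairs and all $l$. Each remaining factor has rank at most $2^m\binom{m_\nu}{a_\nu+b_\nu}$. Since $\prod_\nu\binom{m_\nu}{a_\nu+b_\nu}\le\binom Nk$, we obtain
\[
\rank(W_{a,b,N})\le K'\,(m+1)^{2q}\,2^q\,2^{2\theta N}\binom Nk
\]
with $K'$ independent of $N$. If $m$ is also large enough that $2(m+1)^2\le2^{\theta m}$, the right side is at most $2^{4\theta N}\binom Nk$ for large $N$.
\end{proof}

\subsection{Determinants}

We now keep all the rows as separate inputs.

\begin{dfn}
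The tensor $\Delta_{k,N}:(\K^N)^k\to\Lambda^k\K^N$ is the $k$-linear map $(x_1,\dots,x_k)\mapsto x_1\wedge\cdots\wedge x_k$. Its coordinates are the maximal minors of the matrix with rows $x_1,\dots,x_k$. In particular, $\Delta_{k,k}=\det_k$.
\end{dfn}

The form $\det_k$ has $k$ slots, where $e_p$ holds the slot $p$. The map $\det_k([k],s)$ takes a matrix with $k$ groups of $s$ columns and returns the $s^k$ determinants formed by choosing one column from each group.

\begin{prop}\label{PropGrid}
For each $k\ge2$ there is an integer $s\le\exp(O(\log^2k))$, independent of the field, such that for every $l$ with $2\le l\le k$ and every spectral point $\varphi$ on $l$-linear maps,
\[
\varphi\big({\det}_l([l],s)\big)\le2^{-\gamma}s^l .
\]
In particular, $\AR(\det_l([l],s))=s^l$.
\end{prop}

\begin{proof}
Put $D=\lceil c_0\log k\rceil$. Let $j\ge j_0$ be least with $4^j\ge4k^4$ and $Dk\exp(-j/5)\le\log2$. Then $j=O(\log k)$, so $s=n_j^D$ has the stated size. Put $t=4^j$, and let $G$ be the graph of a sorting network on $l$ positions given by Theorem \ref{Sorting}. We claim that
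\begin{equation}\label{Return}
{\det}_l([l],s)\boxtimes{\det}_l\boxtimes\Gamma_4\ \le\ {\det}_l([l],s;G,t).
\end{equation}

The messages will describe two runs of the network. A message on a comparator consists of the ordered pair of numbers entering it in the first run, the ordered pair entering it in the second run, and a label in $[4]$. The numbers lie in $[l]$, so there are $4l^4\le t$ messages.

A basis vector of the $i$-th input on the left of \eqref{Return} consists of a slot $p$, an index $u$, a number $v\in[l]$ and a label $w\in[4]$. Call an assignment of messages to the comparators at $p$ \emph{consistent} if the following conditions hold.
\begin{itemize}
\item Every label equals $w$.
\item The number entering the first of these comparators at position $p$ is $v$ in the first run and $i$ in the second run.
\item In each run, the number that a comparator leaves at position $p$, computed from its message, is the number entering the next comparator at position $p$. After the last comparator it is $p$.
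\end{itemize}
The sign of an assignment is $(-1)^z$, where $z$ counts the exchanges that it records, in both runs, at comparators of the form $(p,q)$. We send the basis vector to the signed sum of all consistent assignments, keeping $p$ and $u$. This defines a linear map on the $i$-th input.

Evaluate the right side of \eqref{Return} on the images of basis vectors $(p_i,u_i,v_i,w_i)$ for $i\in[l]$. Both sides vanish unless $\sigma:i\mapsto p_i$ is a permutation, so assume that it is. By induction along the network, consistent assignments that agree on every edge must record the true runs. These start from the lists having $v_i$, respectively $i$, in position $p_i$. Hence at most one term survives.

The second run always ends with $(1,\dots,l)$. The first does so exactly when $\tau:i\mapsto v_i$ is a permutation. Since $G$ is connected, the labels agree exactly when all $w_i$ are equal. If these conditions hold, each exchange is counted by exactly one input, and the surviving term has sign
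\[
\sgn(\tau\sigma^{-1})\sgn(\sigma^{-1})=\sgn(\tau).
\]
Thus the value of $\det_l([l],s)$ is multiplied by the value of $\det_l\boxtimes\Gamma_4$, which proves \eqref{Return}.

By \eqref{Return} and Proposition \ref{PropGraph},
\[
\varphi\big({\det}_l([l],s)\big)\,\varphi({\det}_l)\,4^\gamma\le s^l\,2^\gamma\,\varphi({\det}_l).
\]
We cancel $\varphi(\det_l)$ to obtain the inequality. The last assertion follows from Theorem \ref{Duality}.
\end{proof}

\begin{thm}\label{MainThm}
There is an absolute constant $C$ such that, over every field, for all $k\ge2$ and $N\ge\exp(C\log^2k)$,
\[
\AR(\Delta_{k,N})=\binom Nk .
\]
\end{thm}

\begin{proof}
Take $s$ from Proposition \ref{PropGrid}. It suffices to treat $N\ge16k^6s$, so that $\rho=2ks/N\le1/(8k^5)$. Fix a spectral point $\varphi$, and write $\Delta_{k,N}=\sum_\cP\Delta_\cP$ according to the cells of its coordinates. As before, $\Delta_\cP$ is $\det_k(A,s)$ after deleting unused input coordinates.

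If $\cP$ has no fixed elements, Proposition \ref{PropGrid} and \eqref{Est1} give
\[
\varphi(\Delta_\cP)\le(1-\gamma/2)|\cP| .
\]

Suppose that $\cP$ has $f\ge1$ fixed elements. By \eqref{Trivial} and Lemma \ref{LemGamma}, we have $\varphi(\Delta_\cP)\le(k!)^\gamma|\cP|$. We can also expand along the fixed columns. This writes $\Delta_\cP$ as a signed sum of at most $k^f$ maps. Each is a product of single coordinates of $f$ rows with the map $\det_{k-f}([k-f],s)$ of the other rows. Each has asymptotic rank $s^{k-f}=|\cP|$, by Proposition \ref{PropGrid} if $k-f\ge2$, and trivially if at most one row is left. Hence $\varphi(\Delta_\cP)\le k^f|\cP|$. Since $\log k!\le k^2$, estimate \eqref{Est2} combines the two bounds into
\[
\varphi(\Delta_\cP)\le(1+\gamma k^{f+2})|\cP| .
\]

Let $p_f$ be the proportion of $k$-subsets with $f$ fixed elements. Lemma \ref{LemCells} gives $p_0\ge1-k\rho\ge1/2$ and
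\[
\sum_{f\ge1}p_fk^f\le\sum_{v\ge1}\binom kv\rho^vk^{2v}\le2k^3\rho\le\frac1{4k^2}.
\]
Summing over the cells, we find
\[
\varphi(\Delta_{k,N})\le\binom Nk\left(1-\frac{\gamma p_0}2+\frac\gamma4\right)\le\binom Nk .
\]
Theorem \ref{Duality} completes the proof.
\end{proof}

\subsection{Other symmetry types}

If we allow a larger threshold for $N$, the sign character can be replaced by anything. The symmetric group $S_k$ acts on $V^{\otimes k}$ by permuting the factors.

\begin{thm}\label{ThmSchur}
There is an absolute constant $C$ with the following property. Let $k\ge2$, $N\ge(k!)^C$ and $V=\K^N$. For any nonzero $\pi\in\K[S_k]$, the $k$-linear map $T(x_1,\dots,x_k)=\pi(x_1\otimes\cdots\otimes x_k)$ satisfies
\[
\AR(T)=\dim\pi(V^{\otimes k}).
\]
\end{thm}

\begin{proof}
Let $B$ be the $k$-linear map on $\K^k$ that sends $(e_{p_1},\dots,e_{p_k})$ to $\pi(e_{p_1}\otimes\cdots\otimes e_{p_k})$ when the $p_i$ are distinct, and to zero otherwise. It has $k$ slots, and $w=\out(B)\ge1$. Fix a spectral point $\varphi$. By Lemma \ref{LemGamma}, $\varphi(B)\le w(k!)^\gamma$.

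Let $j\ge j_0$ be least with $t=4^j\ge4\cdot k!$ and $2k\exp(-j/5)\le\log2$. Then $s=n_j^2\le(k!)^{O(1)}$. Let $G$ be a path on $[k]$. Each input can write one element of $[t]$ on all its edges, and this shows that $B([k],s)\boxtimes\Gamma_t\le B([k],s;G,t)$. Proposition \ref{PropGraph} gives
\begin{equation}\label{SchurGrid}
\varphi(B([k],s))\le2^{-\gamma}ws^k .
\end{equation}

Divide $[N]$ into blocks of length $s$. Call a word in $[N]^k$ regular if its letters lie in $k$ distinct blocks. The number $L$ of other words is at most $k^2sN^{k-1}$. The regular words contribute to $T$ one copy of $B([k],s)$ for each set of $k$ blocks. Let $T'$ be the contribution of the other words. Since $\pi$ preserves the multiset of letters of a word, the output spaces of all these pieces are independent. So
\[
\out(T)=m_0+\out(T'),\qquad m_0=w\,(N^k-L)/k! .
\]
As $\rank(T')\le L$, Lemma \ref{LemGamma} and \eqref{Est2} give $\varphi(T')\le\out(T')+\gamma L\log L$. Together with \eqref{SchurGrid} and \eqref{Est1}, this yields
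\[
\varphi(T)\le\out(T)-\gamma\,(m_0/2-L\log L).
\]
For a suitable absolute $C$, the hypothesis implies $N\ge4k^3\,k!\,s\log N$. Then $m_0\ge N^k/(2\cdot k!)$ and $L\log L\le k^3sN^{k-1}\log N\le m_0/2$. Hence $\varphi(T)\le\out(T)$, and we apply Theorem \ref{Duality}.
\end{proof}

\begin{cor}
Let $\operatorname{char}(\K)=0$, let $\lambda,\mu,\nu$ be nonempty partitions with $|\lambda|+|\mu|=|\nu|=k$, and let $\dim V\ge(k!)^C$. Every nonzero $\mathrm{GL}(V)$-equivariant bilinear map $S_\lambda V\times S_\mu V\to S_\nu V$ of Schur modules has asymptotic rank $\dim S_\nu V$.
\end{cor}

\begin{proof}
Compose the map with equivariant projections $V^{\otimes|\lambda|}\to S_\lambda V$ and $V^{\otimes|\mu|}\to S_\mu V$, and with an equivariant embedding $S_\nu V\to V^{\otimes k}$. By Schur--Weyl duality, the composite is given by some $\pi\in\K[S_k]$. Its image is $S_\nu V$, by irreducibility. The given map is recovered from the map in Theorem \ref{ThmSchur} by grouping the inputs into two and restricting. Neither step increases the asymptotic rank.
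\end{proof}

We close with two remarks. First, Theorems \ref{ThmWedge} and \ref{MainThm} cannot be explained by a single optimal decomposition, even an approximate one. Over $\mathbb C$, suppose that the border rank of $T$ equals $\out(T)$. Then the span of its coordinates is a limit of spaces spanned by products of linear forms, so it contains such a product. But a nonzero form $(x,y)\mapsto\psi(x\wedge y)$ has matrix rank at least $\binom{a+b}a\ge2$, as one sees by restricting it to the subsets of a set $I$ with $\psi(e_I)\ne0$. Hence the border rank of $W_{a,b,N}$ exceeds $\binom N{a+b}$, and grouping inputs gives the same conclusion for $\Delta_{k,N}$.

Second, our constants are large, and we have not tried to reduce them. The proof of Proposition \ref{PropGrid} cancels $\varphi(\det_k)$ without estimating it. So the asymptotic ranks of $\det_k$ for $k\ge3$, and of $W_{1,1,3}$ in particular, are not determined here. We also do not know whether Theorem \ref{MainThm} holds with $N$ polynomial in $k$.

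\end{document}
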